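\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[authoryear,round]{natbib}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}

\title{An Accelerated Method for Finite Sums\\ under Relative Curvature Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point-SAGA minimizes an average $f$ of $n$ terms, each $L$-smooth and $\mu$-strongly convex, in $O((n+\sqrt{nL/\mu})\log(1/\epsilon))$ proximal steps. We show that the $n$ and the $L$ under the root can each be replaced by a quantity that compares the curvature of the terms with that of $f$. For convex terms with $\nabla^2f_i\preceq\rho\nabla^2f+\delta I$, our method brings the factor in front of the logarithm down to $n+\sqrt{n\delta/\mu}+n^{o(1)}\sqrt{\rho L/\mu}$. When $\rho=1$ the last summand disappears, and the gradients need not be Lipschitz. The bound does not depend on the dimension or on how the Hessians vary. It can be smaller by a factor $\sqrt n$ than the published bounds under smoothness and under Hessian similarity. Both square roots match known lower bounds, apart from the factor $n^{o(1)}$.
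\end{abstract}

\section*{Introduction}

Consider the minimization of
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad n\ge2,
\]
where each $f_i:\R^d\to\R$ is convex and differentiable, and $f$ is $\mu$-strongly convex with minimizer $x^*$. One oracle call returns a gradient or a proximal point of one term.

The main theorem of \citet{defazio} shows that Point-SAGA gains a constant factor in accuracy every $O(n+\sqrt{nL/\mu})$ calls when the terms are $L$-smooth and $\mu$-strongly convex. The square root is optimal in the worst case \citep{ws}. In the hard instances, however, each term is strongly curved in directions where nearly all the others are flat. It is natural to ask what a method must pay for curvature that the terms share.

To measure this, call a pair $(\rho,\delta)$ with $\rho\ge1$ and $\delta\ge0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\rho f+\tfrac\delta2\|\cdot\|^2-f_i\quad\text{is convex for every }i.
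\end{equation}
For twice differentiable terms this reads $\nabla^2f_i(x)\preceq\rho\nabla^2f(x)+\delta I$. The condition is one-sided and compares Hessians at the same point only. The pair $(n,0)$ is always admissible, and $(1,L)$ is admissible for $L$-smooth terms.

We give a method whose complexity is governed by any admissible pair. With the pair $(1,L)$ it has the order of Point-SAGA. With better pairs it is faster by a power of $n$.

\section{Algorithm}

Write $\prox_j^\gamma(x)=\arg\min_y\{\gamma f_j(y)+\frac12\|y-x\|^2\}$. A \emph{batch} $B=(j_1,\dots,j_b)$ is a list of independent uniform indices, and $f_B=\frac1b\sum_lf_{j_l}$. All random draws are independent.

The method is assembled from procedures with a common interface. Each receives a center $x$, an anchor $w$ and a vector $g$. It imitates a proximal step from $x$ on the function obtained by adding a linear term to $f$ so that its gradient at $w$ is $g$. It returns a point $u$ and a gradient estimate $v$. Algorithm~\ref{alg:base} does this for a small step size, with one proximal call. Algorithm~\ref{alg:lift} calls such a procedure $N$ times on average, and multiplies its step size by at least $N^2/36$.

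\begin{algorithm}[H]
Parameters: a step size $\gamma_0$ and a batch size $b_0$. On input $(x,w,g)$:
\begin{enumerate}
\item Draw a batch $B$ of size $b_0$ and set $\hat g=g+\nabla f_B(x)-\nabla f_B(w)$.
\item Draw a uniform index $j$ and set $u=\prox_j^{\gamma_0}\big(x+\gamma_0[\nabla f_j(x)-\hat g]\big)$.
\item Draw a uniform index $i$. Return $u$ and $v=\hat g+\nabla f_i(u)-\nabla f_i(x)$.
\end{enumerate}
\caption{The base procedure}\label{alg:base}
\end{algorithm}

\begin{algorithm}[H]
Parameters: a procedure $P$ with step size $\gamma$, a real $N\ge16$ and a batch size $b$. Put
\[
\alpha=1/N,\qquad\tau=8\alpha,\qquad m=(N+1)/2,\qquad\omega=\tau+\alpha(1-\tau).
\]
On input $(x,w,g)$:
\begin{enumerate}
\item Set $u_0=w$ and $z_0=w+\frac\omega\tau(x-w)$. Draw $M\ge1$ with $\Pr(M=k)=\alpha(1-\alpha)^{k-1}$.
\item For $k=1,\dots,M$, draw a new batch $B$ of size $b$ and set
\begin{align*}
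x_k&=(1-\tau)u_{k-1}+\tau z_{k-1},&\hat g_k&=(1+\alpha)g+\nabla f_B(u_{k-1})-\nabla f_B(w),\\
(u_k,v_k)&=P\big(x_k,u_{k-1},\tfrac12\hat g_k\big),&z_k&=z_{k-1}-\tfrac\gamma\tau v_k.
\end{align*}
\item Return $u=u_M$ and $v=\frac1m\sum_{k=1}^Mv_k$.
\end{enumerate}
The \emph{exact} lift uses $f$ in place of $f_B$.
\caption{The lift of a procedure $P$}\label{alg:lift}
\end{algorithm}

About $\sqrt{\ln n}$ nested lifts of the base procedure, followed by one exact lift, give a procedure $P$ with step size at least $1/\mu$. The main iteration is
\begin{equation}\label{eq:main}
x^{k+1}=\text{the first output of }P\big(x^k,x^k,\tfrac12\nabla f(x^k)\big).
\end{equation}
Appendix~\ref{app:outer} adds an initial phase, and an outer loop for very large condition numbers.

Theorem~\ref{thm:main} bounds the expected number of calls that reduce $E\|x-x^*\|^2$ by a factor $\epsilon$. Apart from a one-time cost of $O(n\log n)$, it is
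\[
O\bigg(\Big(n+\sqrt{\frac{n\delta}\mu}+e^{4\sqrt{\ln n}}\sqrt{\frac{\rho L}\mu}\Big)\log\frac1\epsilon\bigg),
\qquad\text{and}\qquad
O\bigg(\Big(n+\sqrt{\frac{n\delta}\mu}\Big)\log\frac1\epsilon\bigg)\quad\text{if }\rho=1.
\]
Here $L$ need only be a Lipschitz constant for the gradients of the differences
\[
r_i=f_i-f.
\]
A common smoothness constant of the terms is such a constant.

\section{Relation to other approaches}

The constant in the rate of Point-SAGA was improved by \citet{zsc} and by \citet{cr}. Katyusha \citep{katyusha} reaches the same order with gradients alone. These bounds all contain $\sqrt{nL/\mu}$.

The closest work replaces smoothness by the mean-square similarity condition
\begin{equation}\label{eq:ms}
\frac1n\sum_{i=1}^n\|\nabla r_i(x)-\nabla r_i(y)\|^2\le\sigma^2\|x-y\|^2\qquad\text{for all }x,y.
\end{equation}
Under \eqref{eq:ms}, \citet{kj} obtain the factor $n+n^{3/4}\sqrt{\sigma/\mu}$ up to a logarithm. \citet{lin} remove the logarithm and allow non-convex terms. They also prove a nearly matching lower bound, and leave the complexity under termwise similarity as a question. \citet{cgr} analyze Point-SAGA itself under a related condition, with a linear dependence on the ratio of the similarity constant to $\mu$.

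Condition \eqref{eq:ms} makes $(1,\sqrt n\,\sigma)$ admissible. For convex terms, our factor $n+\sqrt{n\delta/\mu}$ with the best $\delta$ for $\rho=1$ is therefore never larger in order than $n+n^{3/4}\sqrt{\sigma/\mu}$ or $n+\sqrt{nL/\mu}$. Two examples show how much can be gained.
\begin{description}
\item[Mixtures.] Let $f_i=\sum_ka_{ik}\psi_k$ with smooth convex $\psi_k$ and weights $a_{ik}\ge0$, and suppose no weight exceeds $\rho$ times its average over $i$. Then $(\rho,0)$ is admissible. Already at $\rho=2$ the constant $\sigma$ can be of order $L$. The earlier bounds then give $\sqrt{nL/\mu}$, and ours gives $n^{o(1)}\sqrt{L/\mu}$.
\item[Missing curvature.] Let $f_i(x)=\psi(x)+\frac\beta2\sum_{k\ne i}x_k^2$ on $\R^n$, where $\psi$ is any differentiable $\mu$-strongly convex function. Then $(1,\beta/n)$ is admissible, while $L$ has order $\beta$ and $\sigma$ has order $\beta/\sqrt n$. The earlier bounds give at best $\sqrt{n\beta/\mu}$, and ours gives $\sqrt{\beta/\mu}$.
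\end{description}

For least squares, $\rho$ is a leverage bound, and rates of the form $\sqrt{\rho L/\mu}$ are due to \citet{jain} and \citet{agarwal}. The latter also treat losses whose second derivatives are bounded above and below. For general terms, a version of $\rho$ is called Hessian dissimilarity by \citet{promise}. Their global guarantees involve a ratio that measures how the Hessian varies between points, and a similar ratio enters the Bregman variance reduction of \citet{deh}. Theorem~\ref{thm:noise} is what lets us do without one.

\subsection*{Lower bounds}

\citet[Theorem 8]{ws} consider $k\ge2$ terms that are $\beta$-smooth and $\mu$-strongly convex on a convex domain, with $\beta>161k\mu$. They show that a randomized method with gradient and proximal oracles needs $\Omega(k+\sqrt{k\beta/\mu}\log(\epsilon^{-1}\sqrt{k\mu/\beta}))$ calls to reduce the suboptimality by a sufficiently small factor $\epsilon$.

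With $k=n$ and $\beta=\delta$, their instances have $(1,\delta)$ admissible. With $k=\rho$ a divisor of $n$, $\beta=L$, and each term repeated $n/\rho$ times, they have $(\rho,0)$ admissible. In their oracle model, neither $\sqrt{n\delta/\mu}$ nor $\sqrt{\rho L/\mu}$ can therefore be improved as $\epsilon\to0$. In particular, a bound free of $L$ is impossible already at $\rho=2$.

\subsection*{Ideas taken from earlier methods}

Algorithm~\ref{alg:base} is a Point-SAGA step with the control variate of \citet{svrg}, and we compare it with an exact proximal step as \citet{kj} do. Our accuracy criterion is a stochastic relative of that of \citet{ms}. Momentum around an inner stochastic loop appears in \citet{katyushax} and \citet{lin}, and geometric loop lengths in \citet{lj}. The factor $\frac12$ in Algorithm~\ref{alg:lift} produces a form of Hessian-driven damping \citep{attouch}. The nesting resembles nested variance reduction \citep{zxg} and recursive preconditioning \citep{st}. Telescoping a convex function along a martingale is a classical device \citep{pisier}. Appendix~\ref{app:outer} adapts the reductions of \citet{ah} and \citet{recapp}.

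\section{Theory}

\subsection{Curvature bounds}

Denote the Bregman divergence of $f$, its symmetrization and the error of a batch by
\begin{gather*}
D(u,w)=f(u)-f(w)-\ip{\nabla f(w)}{u-w},\qquad S(u,w)=D(u,w)+D(w,u),\\
\xi_B(x,w)=\frac1b\sum_{l=1}^b\big(\nabla r_{j_l}(x)-\nabla r_{j_l}(w)\big).
\end{gather*}
Thus $D(u,w)\ge\frac\mu2\|u-w\|^2$, $S(u,w)=\ip{\nabla f(u)-\nabla f(w)}{u-w}$ and $E\xi_B(x,w)=0$. We write $\Var(u)=E\|u-Eu\|^2$. The next two facts are proved in Appendix~\ref{app:proofs}.

\begin{prop}\label{prop:int}
\textbf{(Growth bounds)} For each $w$ there is a constant $C$ such that $\|u\|^2$, $|f(u)|$, $\|\nabla f(u)\|$ and $|\ip{\nabla f(u)}u|$ are at most $C(1+S(u,w))$ for all $u$.
\end{prop}

\begin{prop}\label{prop:lip}
\textbf{(Consequences of a one-sided bound)} If $(1,\delta)$ is admissible, then \eqref{eq:ms} holds with $\sigma=\sqrt n\,\delta$, and each $\nabla r_i$ is $n\delta$-Lipschitz.
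\end{prop}

The usual analysis of variance reduction bounds $\|\xi_B\|^2$ by a Bregman divergence, at the price of the smoothness constant. We instead bound the correlation of $\xi_B$ with the point produced by the algorithm.

\begin{thm}\label{thm:noise}
\textbf{(Correlation with a batch)} Let $(\rho,\delta)$ be admissible, and let each $\nabla r_i$ be $L$-Lipschitz with $L\le n^2\sqrt{\mu\delta}$. Fix $x,w\in\R^d$ and $\lambda\in(0,1]$, and let $B$ be a batch of size $b\ge2592\rho\lambda^{-2}\ln n$. Then every integrable random vector $u$, whatever its dependence on $B$, satisfies
\[
|E\ip{\xi_B(x,w)}u|\le\lambda E\big[D(u,w)+D(u,x)+S(x,w)\big]+\frac{108\,\delta}{\lambda b}\Var\big(E[u\mid B]\big).
\]
\end{thm}

\begin{proof}
By Jensen's inequality we may replace $u$ by $E[u\mid B]$, which takes finitely many values. We may also take the $f_i$ to be $C^\infty$. Indeed, convolving them with a common mollifier preserves the hypotheses, and values and gradients converge pointwise because differentiable convex functions are $C^1$. Let $H$, $H_j$ and $R_j=H_j-H$ be the Hessians of $f$, $f_j$ and $r_j$, viewed as bilinear forms. Put $\theta=\lambda/18$.

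\emph{Step 1: rays from one point.} Place the origin at any fixed point and let $\phi=D(\cdot,0)$. Define
\[
\Psi(q)=\int_{n^{-2}}^1\frac{\phi(sq)}{s^2}\,ds,\qquad
A_j(q)=\int_0^1\big[r_j(sq)-r_j(0)-s\ip{\nabla r_j(0)}q\big]\,ds.
\]
Since $0\le\phi(sq)\le s\phi(q)$, we have $0\le\Psi\le(2\ln n)\phi$. Also $\nabla^2\Psi(q)=\int_{n^{-2}}^1H(sq)\,ds$ and $\sum_jA_j=0$. Integration by parts gives
\begin{equation}\label{eq:A}
A_j(q)=\int_0^1\frac{(1-s)^2}2R_j(sq)[q,q]\,ds,\qquad
\ip{\nabla A_j(q)}h=\int_0^1\frac{1-s^2}2R_j(sq)[q,h]\,ds.
\end{equation}
We estimate
\[
J_j(q,h)=\int_0^1(1-s)\,\big|R_j(sq)[q,h]\big|\,ds.
\]
The range $s\le n^{-2}$ contributes at most $n^{-2}L\|q\|\|h\|\le\sqrt{\mu\delta}\|q\|\|h\|\le\theta\phi(q)+\frac\delta{2\theta}\|h\|^2$. On the remaining range, apply Young's inequality to each of the positive semidefinite forms $H_j$ and $H$. Since $H_j+H\preceq2\rho H+\delta I$,
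\[
(1-s)|R_j[q,h]|\le\frac\theta2(1-s)^2(2H+R_j)[q,q]+\frac\rho\theta H[h,h]+\frac\delta{2\theta}\|h\|^2.
\]
The first term on the right is nonnegative, so we may integrate it over all of $[0,1]$. Using \eqref{eq:A} and $\int_0^1(1-s)H(sq)[q,q]\,ds=\phi(q)$, we get
\begin{equation}\label{eq:J}
J_j(q,h)\le2\theta\phi(q)+\theta A_j(q)+\frac\rho\theta\nabla^2\Psi(q)[h,h]+\frac\delta\theta\|h\|^2.
\end{equation}

\emph{Step 2: summing along a martingale.} Let $q_0,\dots,q_b$ be a martingale for the filtration generated by $j_1,\dots,j_b$. Put $h_l=q_l-q_{l-1}$, $\Phi=E\phi(q_b)$ and
\[
I_l=\int_0^{1/2}J_{j_l}(q_{l-1}+th_l,h_l)\,dt.
\]
We bound the first three terms of \eqref{eq:J} for $0\le t\le\frac12$.
\begin{itemize}
\item By convexity, $E\phi(q_{l-1}+th_l)\le\Phi$.
\item By \eqref{eq:A}, $|\ip{\nabla A_j(q)}h|\le J_j(q,h)$, so $A_{j_l}(q_{l-1}+th_l)\le A_{j_l}(q_{l-1})+I_l$. Here $EA_{j_l}(q_{l-1})=0$, because $j_l$ is independent of $q_{l-1}$.
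\item By Taylor's formula, the convexity of $\Psi$ and $E\ip{\nabla\Psi(q_{l-1})}{h_l}=0$,
\[
E\int_0^{1/2}\nabla^2\Psi(q_{l-1}+th_l)[h_l,h_l]\,dt\le2E[\Psi(q_l)-\Psi(q_{l-1})].
\]
\end{itemize}
Consequently
\[
EI_l\le\theta\Phi+\frac\theta2EI_l+\frac{2\rho}\theta E[\Psi(q_l)-\Psi(q_{l-1})]+\frac\delta{2\theta}E\|h_l\|^2.
\]
Move $\frac\theta2EI_l\le\frac12EI_l$ to the left and average over $l$. As $b\ge8\rho\theta^{-2}\ln n$,
\begin{equation}\label{eq:I}
\frac1b\sum_lEI_l\le2\theta\Phi+\frac{8\rho(\ln n)\Phi+\delta\Var(q_b)}{\theta b}\le3\theta\Phi+\frac\delta{\theta b}\Var(q_b).
\end{equation}

\emph{Step 3: joining $w$ to $x$ through a centroid.} Let $u_l=E[u\mid j_1,\dots,j_l]$ and $a_l=u_l-u_{l-1}$. Since $\sum_jr_j=0$,
\[
E\ip{\xi_B(x,w)}u=\frac1b\sum_lE\ip{\nabla r_{j_l}(x)-\nabla r_{j_l}(w)}{a_l}.
\]
Let $c_l(t)=\frac13(w+x+u_{l-1}+ta_l)$. Take the origin at $w$, and let $q_l$ be the position of $\frac12(x+u_l)$ relative to it. Then $a_l=2h_l$, and $c_l(t)$ has position $\frac23(q_{l-1}+th_l)$. Since $1\le3(1-s)$ for $s\le\frac23$,
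\[
|\ip{\nabla r_{j_l}(c_l(t))-\nabla r_{j_l}(w)}{a_l}|\le6J_{j_l}(q_{l-1}+th_l,h_l).
\]
The average of the right side over $t\in[0,\frac12]$ is $12I_l$. In \eqref{eq:I} we have $\Phi\le\frac12[D(x,w)+ED(u,w)]$ and $\Var(q_b)=\frac14\Var(u)$. The same argument with $w$ and $x$ exchanged uses the same points $c_l(t)$. Adding the two bounds gives
\[
|E\ip{\xi_B(x,w)}u|\le18\theta E\big[D(u,w)+D(u,x)+S(x,w)\big]+\frac{6\delta}{\theta b}\Var(u).\qedhere
\]
\end{proof}

\subsection{Notation}\label{sec:notation}

Let $\chi=e^{4\sqrt{\ln n}}$. We treat the two complexity bounds together by adjusting the constants.
\begin{enumerate}
\item[(a)] For the bound with $\rho=1$, replace $\delta$ by $\max\{\delta,\mu\}$, and set $\sigma=\sqrt n\,\delta$ and $L=n\delta$.
\item[(b)] For the general bound, replace $\delta$ by $\max\{\delta,\mu,\chi^2\rho L/n\}$. If now $\delta\ge L$, then $(1,\delta)$ is admissible and we pass to case (a). Otherwise set $\sigma=L$.
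\end{enumerate}
In both cases it suffices to obtain the factor $n+\sqrt{n\delta/\mu}$ for the new $\delta$. Using Proposition~\ref{prop:lip} in case (a), we see that $(\rho,\delta)$ and $(1,\sigma)$ are admissible, \eqref{eq:ms} holds, each $\nabla r_i$ is $L$-Lipschitz, and
\[
\mu\le\delta\le\sigma\le L\le n\delta.
\]
All results before Theorem~\ref{thm:main} from here on also assume
\begin{equation}\label{eq:poly}
\delta\le n^2\mu.
\end{equation}
Then $L\le n^2\sqrt{\mu\delta}$, so Theorem~\ref{thm:noise} applies to both pairs.

For an input $(x,w,g)$, write $G(u)=g+\nabla f(u)-\nabla f(w)$. A procedure is a \emph{$\gamma$-step} if, for every input, its output $(u,v)$ has $ES(u,w)<\infty$ and $E\|v\|^2<\infty$, and satisfies
\begin{gather}
Ev=EG(u),\label{eq:s1}\\
E\ip{G(u)}{u-x}+\frac\gamma2E\|v\|^2+\frac1{16\gamma}\|Eu-x\|^2\le\frac14ES(u,w).\label{eq:s2}
\end{gather}
An exact proximal step, $u=x-\gamma G(u)$ with $v=G(u)$, is an example. The \emph{cost} of a procedure is its expected number of oracle calls. For our procedures it does not depend on the input.

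\begin{lem}\label{lem:base}
\textbf{(Base procedure)} Let $K=\lceil2\log_2n\rceil$, $b_0=\lceil10^6K^2\ln n\rceil$ and $\gamma_0=1/(4\sqrt{\sigma L})$. Then Algorithm~\ref{alg:base} is a $\gamma_0$-step of cost $O(\log^3n)$.
\end{lem}

\begin{lem}\label{lem:mom}
\textbf{(One momentum step)} Let $P$ be a $\gamma$-step, let $F$ be $f$ plus a linear function, and fix $y,z,p\in\R^d$ and $0<\tau\le\frac12$. Let $\xi$ be a random vector with mean zero and finitely many values, drawn before $P$ is called. Set
\[
x=(1-\tau)y+\tau z,\qquad(u,v)=P\big(x,y,\tfrac12(\nabla F(y)+\xi)\big),\qquad z^+=z-\tfrac\gamma\tau v,
\]
and $e=E[u\mid\xi]-x$. Then $Ev=E\nabla F(u)-\frac12\nabla F(y)$, and
\begin{multline*}
E\Big[\tau\ip{\nabla F(u)}{u-p}-\frac\tau2\ip{\nabla F(y)}{y-p}+\Big(\frac12-\tau\Big)\big(F(u)-F(y)\big)\\
+\frac{\tau^2}{2\gamma}\big(\|z^+-p\|^2-\|z-p\|^2\big)+\frac14S(u,y)+\frac{\|e\|^2}{16\gamma}\Big]\le-\frac12E\ip\xi u.
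\end{multline*}
\end{lem}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Main result}

\begin{thm}\label{thm:lift}
\textbf{(Lifting)} Let $P$ be a $\gamma$-step, and let $(\rho',\delta')$ be either $(\rho,\delta)$ or $(1,\sigma)$. Suppose that the lift is exact or that
\begin{equation}\label{eq:b}
b\ge10368\,\rho'N^2\ln n+3456\,N\gamma\delta'.
\end{equation}
Then Algorithm~\ref{alg:lift} is a $\Gamma$-step, where
\[
\Gamma=\frac{\gamma m}{2\omega}=\frac{N^2(N+1)}{4(9N-8)}\,\gamma\ge\frac{N^2}{36}\,\gamma.
\]
\end{thm}

\begin{proof}
Translate so that $w=0$, and let $F(u)=f(u)+\ip{(1+\alpha)g-\nabla f(0)}u$. Then $\nabla F=G+\alpha g$ and $\hat g_k=\nabla F(u_{k-1})+\xi_k$, where $\xi_k=\xi_B(u_{k-1},0)$, or $\xi_k=0$ for the exact lift. Regard the loop as running forever, independently of $M$. Let $E_k$ be the expectation conditional on the first $k-1$ iterations. For a fixed $p$, put
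\[
T_k=\ip{\nabla F(u_k)}{u_k-p},\quad F_k=F(u_k),\quad S_k=S(u_k,0),\quad e_k=E_k[u_k\mid\xi_k]-x_k.
\]
The batch affects $u_k$ only through $\xi_k$. Theorem~\ref{thm:noise} with $\lambda=\alpha/2$ and condition \eqref{eq:b} therefore give
\[
\frac12|E_k\ip{\xi_k}{u_k}|\le\frac\alpha4E_k\big[S_k+S(u_k,u_{k-1})+S_{k-1}\big]+\frac1{32\gamma}E_k\|e_k\|^2.
\]
For the exact lift this is trivial. Inserting it in Lemma~\ref{lem:mom},
\begin{multline}\label{eq:one}
E_k\Big[\tau\Big(T_k-\frac12T_{k-1}\Big)+\Big(\frac12-\tau\Big)(F_k-F_{k-1})\\
+\frac{\tau^2}{2\gamma}\big(\|z_k-p\|^2-\|z_{k-1}-p\|^2\big)+\frac{\|e_k\|^2}{32\gamma}\Big]\le\frac\alpha4E_k[S_k+S_{k-1}].
\end{multline}

\emph{Integrability.} First take $p=0$, and let $V_k=\frac\tau2T_k+(\frac12-\tau)F_k+\frac{\tau^2}{2\gamma}\|z_k\|^2+\frac\alpha4S_k$. Then \eqref{eq:one} reads
\[
E_k\Big[V_k+\frac\tau2T_k-\frac\alpha2S_k+\frac{\|e_k\|^2}{32\gamma}\Big]\le V_{k-1}.
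\]
Here $T_k=S_k+(1+\alpha)\ip g{u_k}$. By strong convexity, $F_k$ and $T_k-\frac12S_k$ are bounded below by constants. Hence so are $V_k$ and $\frac\tau2T_k-\frac\alpha2S_k$. It follows that $EV_k$, $ES_k$, $E\|z_k\|^2$ and $E\|e_k\|^2$ grow at most linearly in $k$. With Proposition~\ref{prop:int}, this makes all the series below absolutely convergent. It also gives the two finiteness conditions required of a $\Gamma$-step.

\emph{Summing to $M$.} For any of our sequences $X_k$, the geometric law of $M$ gives
\begin{equation}\label{eq:geo}
\begin{gathered}
E\sum_{k=1}^MX_k=N\,EX_M,\qquad EX_{M-1}=\alpha X_0+(1-\alpha)EX_M,\\
E\sum_{k=1}^M\Big(X_k-\frac12X_{k-1}\Big)=m\,EX_M-\frac12X_0.
\end{gathered}
\end{equation}
Note that $\nabla F(u_0)=(1+\alpha)g=2m\alpha g$. By Lemma~\ref{lem:mom} and \eqref{eq:geo}, $m\,Ev=m\,E\nabla F(u)-m\alpha g=m\,EG(u)$. This is \eqref{eq:s1}.

Now take $p=z_0=\frac\omega\tau x$. By \eqref{eq:geo} and the convexity of $F$,
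\[
E\sum_{k=1}^M\Big(T_k-\frac12T_{k-1}\Big)=m\,E\ip{G(u)}{u-z_0}+m\alpha E\ip gu,\qquad F_M-F_0\ge2m\alpha\ip gu.
\]
Also $\ip gu=\ip{G(u)}u-S_M$. So the first two terms of \eqref{eq:one}, summed to $M$, have expectation at least
\begin{multline*}
m\tau E\ip{G(u)}{u-z_0}+m\alpha(1-\tau)E\big[\ip{G(u)}u-S_M\big]\\
=m\omega E\ip{G(u)}{u-x}-m\alpha(1-\tau)ES_M.
\end{multline*}
The third term sums to $\frac12\gamma m^2\|v\|^2$, because $\tau(z_M-z_0)=-\gamma mv$. Since $S_0=0$, the right side of \eqref{eq:one} sums to at most $\frac12ES_M$. We have $m\alpha(1-\tau)\le\frac12$, $m\omega\ge4$ and $\gamma m=2\omega\Gamma$. Dividing by $m\omega$ therefore yields
\begin{equation}\label{eq:sum}
E\ip{G(u)}{u-x}+\Gamma E\|v\|^2+\frac N{64\,\omega^2\Gamma}E\|e_M\|^2\le\frac14ES_M.
\end{equation}

\emph{The mean of the output.} By the definition of $e_k$ and \eqref{eq:geo},
\begin{align*}
Eu&=(1-\tau)Eu_{M-1}+\tau Ez_{M-1}+Ee_M\\
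&=(1-\omega)Eu+\omega x-2(1-\alpha)\omega\Gamma\,Ev+Ee_M.
\end{align*}
Thus $Eu-x=-2(1-\alpha)\Gamma\,Ev+Ee_M/\omega$, and
\[
\frac1{16\Gamma}\|Eu-x\|^2\le\frac\Gamma2E\|v\|^2+\frac1{8\,\omega^2\Gamma}E\|e_M\|^2.
\]
Together with \eqref{eq:sum} and $N\ge16$, this proves \eqref{eq:s2} for the step size $\Gamma$.
\end{proof}

\begin{cor}\label{cor:cost}
\textbf{(Cost of a long step)} For every $\Gamma>0$ there is a $\Gamma'$-step with $\Gamma'\ge\Gamma$ and cost $O(n+\sqrt{n\delta\Gamma})$.
\end{cor}

\begin{proof}
Lift the base procedure $\ell=\lceil\sqrt{\ln n}\rceil$ times with a common $N$, obtaining step sizes $\gamma_0<\dots<\gamma_\ell$. Let $N\ge72$ be the smallest real number for which $\gamma_\ell\ge n/\delta$. Since $n/(\delta\gamma_0)\le4n^2$, we have $N=O(e^{\sqrt{\ln n}})$. If $N>72$ then $\gamma_\ell\delta=n$ by continuity, and if $N=72$ then $\gamma_\ell\delta\le72^{2\ell}=O(n)$.

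When lifting the $\gamma_k$-step, take the smallest batch size $b^{(k)}$ that \eqref{eq:b} allows for either pair. Then
\[
b^{(k)}=O\Big(N\gamma_k\delta+N^2\ln n\,\sqrt{\rho\gamma_k/\gamma_0}\Big).
\]
This is immediate in case (a). In case (b) we have $\gamma_0=1/(4L)$, and the bound follows by using $(1,L)$ when $\gamma_kL\le\rho$ and $(\rho,\delta)$ otherwise.

The costs satisfy $C_{k+1}\le N(C_k+2b^{(k)})$, so
\[
C_\ell\le N^\ell C_0+2\sum_{k<\ell}N^{\ell-k}b^{(k)}.
\]
Theorem~\ref{thm:lift} gives $N^{\ell-k}\le6^{\ell-k}\sqrt{\gamma_\ell/\gamma_k}$ and
\[
\sum_{k<\ell}N^{\ell-k+1}\gamma_k\le N\gamma_\ell\sum_{t\ge1}(36/N)^t\le72\gamma_\ell.
\]
Since $2+\ln6<4$, we have $6^\ell N^2\ln^3n=O(\chi)$. Hence
\[
C_\ell=O\Big(\gamma_\ell\delta+\chi\sqrt{\rho\gamma_\ell/\gamma_0}\Big).
\]
The second term is $O(\chi n^{7/8})$ in case (a). In case (b) it is $O(\chi\sqrt{\rho Ln/\delta})$, where $\delta\ge\chi^2\rho L/n$. So $C_\ell=O(n)$ in both cases. One exact lift with parameter $\max\{16,6\sqrt{\Gamma\delta/n}\}$ completes the construction.
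\end{proof}

\begin{thm}\label{thm:lyap}
\textbf{(Contraction of the main iteration)} If $P$ is a $\Gamma$-step, then for every $p$, and conditionally on $x^k$, iteration \eqref{eq:main} satisfies
\begin{equation}\label{eq:lyap}
E\ip{\nabla f(x^{k+1})}{x^{k+1}-p}\le\frac12\ip{\nabla f(x^k)}{x^k-p}+\frac1{4\Gamma}\|x^k-p\|^2.
\end{equation}
If $\Gamma\ge1/\mu$, the Lyapunov function $T(x)=\ip{\nabla f(x)}{x-x^*}$ obeys $ET(x^{k+1})\le\frac34T(x^k)$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:mom} with $F=f$, $y=z=x^k$, $\tau=\frac12$ and $\xi=0$, and drop the nonnegative terms. For the second claim take $p=x^*$ and use $T(x)\ge\mu\|x-x^*\|^2$.
\end{proof}

By Corollary~\ref{cor:cost}, each such contraction costs $O(n+\sqrt{n\delta/\mu})$. Appendix~\ref{app:outer} supplies a starting point with small $T$ and removes assumption \eqref{eq:poly}. This proves our main theorem, which we state with the original constants.

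\begin{thm}\label{thm:main}
\textbf{(Oracle complexity)} Let each $f_i:\R^d\to\R$ be convex and differentiable, let $f$ be $\mu$-strongly convex, and let $(\rho,\delta)$ be admissible. Given the constants, a point $x^0$ and $\epsilon\in(0,\frac12]$, the method returns $x$ with
\[
E\|x-x^*\|^2\le\epsilon\|x^0-x^*\|^2.
\]
Its expected number of gradient and proximal calls is bounded as follows, with absolute implied constants.
\begin{enumerate}
\item[(a)] If $\rho=1$, it is
\[
O\Big(n\log n+\big(n+\sqrt{n\delta/\mu}\big)\log(1/\epsilon)\Big).
\]
\item[(b)] If each $\nabla(f_i-f)$ is $L$-Lipschitz, in particular if each $f_i$ is $L$-smooth, it is
\[
O\Big(n\log n+\big(n+\sqrt{n\delta/\mu}+e^{4\sqrt{\ln n}}\sqrt{\rho L/\mu}\big)\log(1/\epsilon)\Big).
\]
\end{enumerate}
\end{thm}

\section{Implementation}\label{sec:impl}

\begin{description}
\item[Added quadratics.] Appendix~\ref{app:outer} runs the procedures after adding the same function $\frac\nu2\|\cdot-y\|^2$ to every term. This leaves the $r_i$ unchanged, and it preserves admissible pairs because $\rho\ge1$. A proximal call to a modified term is one call to the original term, namely $\prox_j^{\gamma/(1+\gamma\nu)}\big((x+\gamma\nu y)/(1+\gamma\nu)\big)$.
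\item[Gradients only.] If the terms are $L$-smooth, Theorem~\ref{thm:main}(b) holds without proximal calls. In step 2 of Algorithm~\ref{alg:base}, replace $f_j$ by the sum of the added quadratics, or by zero if there are none. The justification follows the proof of Lemma~\ref{lem:base}.
\item[Limitations.] The result concerns oracle complexity. The absolute constants are very large, the method is far more involved than Point-SAGA, and we have run no experiments. We do not know whether the factor $e^{4\sqrt{\ln n}}$ can be removed.
\end{description}

\appendix

\section{Proofs}\label{app:proofs}

We use the three-point identity
\begin{equation}\label{eq:three}
D(u,w)=D(u,y)+D(y,w)+\ip{\nabla f(y)-\nabla f(w)}{u-y}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
The bounds on $\|u\|^2$ and $|f(u)|$ follow from $\frac\mu2\|u-w\|^2\le D(u,w)\le S(u,w)$. By \eqref{eq:three},
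\[
0\le D(y,u)=D(y,w)+D(w,u)-\ip{\nabla f(u)-\nabla f(w)}{y-w}.
\]
Hence $\|\nabla f(u)-\nabla f(w)\|\le S(u,w)+\max_{\|y-w\|=1}D(y,w)$. Finally, $\ip{\nabla f(u)}u=S(u,w)+\ip{\nabla f(u)}w+\ip{\nabla f(w)}{u-w}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
The functions $c_i=\frac\delta2\|\cdot\|^2-r_i$ are convex and sum to $\frac{n\delta}2\|\cdot\|^2$, so each is $n\delta$-smooth. Let $a_i=\nabla c_i(x)-\nabla c_i(y)$, whose mean over $i$ is $\delta(x-y)$. Cocoercivity gives $\|a_i\|^2\le n\delta\ip{a_i}{x-y}$, so $\frac1n\sum_i\|a_i\|^2\le n\delta^2\|x-y\|^2$. The left side of \eqref{eq:ms} is the variance of the $a_i$, which proves the first claim. Keeping a single summand in \eqref{eq:ms} proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Write $\gamma=\gamma_0$, so that $\gamma\sigma\le\frac14$ and $\gamma^2\sigma L=\frac1{16}$. Put $\xi=\xi_B(x,w)$, $\hat G=G+\xi$ and $V=E\|u-x\|^2$. The output takes finitely many values. We have
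\[
v=\hat G(u)+\nabla r_i(u)-\nabla r_i(x),
\]
with $i$ independent of $(B,j)$. This gives \eqref{eq:s1} and $E\|v\|^2\le E\|\hat G(u)\|^2+\sigma^2V$.

\emph{The error due to $j$.} The optimality condition of the proximal step reads
\[
\hat G(u)+(u-x)/\gamma=-\zeta,\qquad\zeta=\nabla r_j(u)-\nabla r_j(x).
\]
Let $\hat u$ solve $\hat G(\hat u)+(\hat u-x)/\gamma=0$. It does not depend on $j$. With $\hat\zeta=\nabla r_j(\hat u)-\nabla r_j(x)$, we have $\hat u=\prox_j^\gamma(x+\gamma[\nabla f_j(x)-\hat g+\hat\zeta])$. Non-expansiveness gives $\|u-\hat u\|\le\gamma\|\hat\zeta\|$, and so $\|\zeta\|\le(1+\gamma L)\|\hat\zeta\|$.

Let $\hat V=E\|\hat u-x\|^2$. By \eqref{eq:ms}, $E\|\hat\zeta\|^2\le\sigma^2\hat V$. Hence $\hat V^{1/2}\le V^{1/2}+\frac14\hat V^{1/2}$, and
\begin{equation}\label{eq:zeta}
\gamma^2E\|\zeta\|^2\le\Big(\frac14+\frac1{16}\Big)^2\Big(\frac43\Big)^2V=\frac{25}{144}V.
\end{equation}
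Completing the square,
\begin{equation}\label{eq:basehat}
E\ip{\hat G(u)}{u-x}+\frac\gamma2E\|v\|^2\le\frac\gamma2E\|\zeta\|^2+\frac{\gamma\sigma^2}2V-\frac V{2\gamma}\le-\frac{3V}{8\gamma}.
\end{equation}

\emph{The error due to $B$.} Let $\bar u=Eu$ and $\Phi=ED(u,w)$. Define the deterministic points $w_k=\bar u+2^{-k}(w-\bar u)$, so that
\[
\xi=\sum_{k=1}^K\xi_B(w_k,w_{k-1})+\xi_B(x,w_K).
\]
Since $\bar u-w_k=w_k-w_{k-1}$, identity \eqref{eq:three} and induction give
\[
ED(u,w_k)+S(w_k,w_{k-1})\le ED(u,w_{k-1})\le\Phi.
\]
Apply Theorem~\ref{thm:noise} to each of the first $K$ pieces, with the pair $(1,\sigma)$ and $\lambda=1/(16K)$. Together they contribute at most $\frac18\Phi+1728K^2\sigma V/b_0$ to $|E\ip\xi{u-x}|$.

For the last piece, $\|x-w_K\|\le\sqrt V+n^{-2}\sqrt{2\Phi/\mu}$ and $\sigma\le n^3\mu$. By \eqref{eq:ms} and Cauchy--Schwarz, it contributes at most
\[
\frac\sigma{\sqrt{b_0}}\|x-w_K\|\sqrt V\le\frac{\sigma V}{\sqrt{b_0}}+\sqrt{\frac{2\sigma\Phi V}{b_0}}\le\frac{\sigma V}{\sqrt{b_0}}+\frac\Phi8+\frac{4\sigma V}{b_0}.
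\]
By the choice of $b_0$,
\[
|E\ip\xi{u-x}|\le\frac14\Phi+\sigma V\le\frac14ES(u,w)+\frac V{4\gamma}.
\]
Adding this to \eqref{eq:basehat} and using $\|Eu-x\|^2\le V$ proves \eqref{eq:s2}.
\end{proof}

In the gradient-only variant of Section~\ref{sec:impl}, the error is $\zeta=\nabla f(x)-\nabla f(u)$, with $f$ the original $L$-smooth objective. In both cases of Section~\ref{sec:notation} we have $\gamma_0\le1/(4L)$ for this original $L$. So \eqref{eq:zeta} holds directly, and the rest of the proof is unchanged.

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
All terms are integrable by Proposition~\ref{prop:int}. Let $a=\nabla F(u)-\frac12\nabla F(y)$. For this call of $P$ we have $G(u)=a+\frac12\xi$. Averaging \eqref{eq:s1} and \eqref{eq:s2} over $\xi$ gives $Ev=Ea$ and
\begin{equation}\label{eq:avg}
E\Big[\ip a{u-x}+\frac\gamma2\|v\|^2+\frac{\|e\|^2}{16\gamma}\Big]\le\frac14ES(u,y)-\frac12E\ip\xi u.
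\end{equation}
Let $q=(1-\tau)y+\tau p$, so that $u-x=(u-q)-\tau(z-p)$. Since $Ev=Ea$,
\[
E\Big[-\tau\ip a{z-p}+\frac\gamma2\|v\|^2\Big]=\frac{\tau^2}{2\gamma}E\big[\|z^+-p\|^2-\|z-p\|^2\big].
\]
Next, $u-q$ equals both $(1-\tau)(u-y)+\tau(u-p)$ and $(u-y)+\tau(y-p)$. Therefore
\begin{align*}
\ip{\nabla F(u)}{u-q}&=\tau\ip{\nabla F(u)}{u-p}+(1-\tau)\big[F(u)-F(y)+D(y,u)\big],\\
\ip{\nabla F(y)}{u-q}&=\tau\ip{\nabla F(y)}{y-p}+F(u)-F(y)-D(u,y).
\end{align*}
Subtract half of the second line from the first, and note that $(1-\tau)D(y,u)+\frac12D(u,y)\ge\frac12S(u,y)$. Substitution in \eqref{eq:avg} gives the claim.
\end{proof}

\section{Proof of the complexity theorem}\label{app:outer}

We use the adjusted constants of Section~\ref{sec:notation}. As noted in Section~\ref{sec:impl}, the preceding results remain valid when a common quadratic is added to the terms.

\begin{lem}\label{lem:start}
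\textbf{(Initial phase)} Assume \eqref{eq:poly}. From any $x^0$ one can compute, at cost $O(n\log n+\sqrt{n\delta/\mu})$, a point $u$ with $ET(u)\le\frac\mu{64}\|x^0-x^*\|^2$.
\end{lem}

\begin{proof}
Let $R=\|x^0-x^*\|$, $f^\nu=f+\frac\nu2\|\cdot-x^0\|^2$ and
\[
W_\nu(u)=\ip{\nabla f^\nu(u)}{u-x^*}+\frac\nu2R^2=T(u)+\frac\nu2\big(\|u-x^0\|^2+\|u-x^*\|^2\big).
\]
We maintain $EW_\nu(u)\le2\nu R^2$ while halving $\nu$.

Begin with $\nu=1/\gamma_0$, and run Algorithm~\ref{alg:base} for $f^\nu$ on the input $(x^0,x^0,\nabla f(x^0))$. Here $\xi=0$ and $\hat G=\nabla f^\nu$. By \eqref{eq:s1} and \eqref{eq:basehat},
\[
E\ip{\nabla f^\nu(u)}{u-x^*}\le\ip{Ev}{x^0-x^*}-\frac{\gamma_0}2E\|v\|^2\le\frac\nu2R^2.
\]
So the invariant holds initially.

Now consider one iteration \eqref{eq:main} for $f^\nu$, from $u$ to $u^+$, with step size at least $2/\nu$. Inequality \eqref{eq:lyap} with $p=x^*$ gives
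\[
EW_\nu(u^+)\le\frac12W_\nu(u)+\frac\nu4R^2+\frac\nu8\|u-x^*\|^2\le\frac34W_\nu(u)+\frac\nu4R^2.
\]
Just after $\nu$ is halved, $EW_\nu-\nu R^2\le3\nu R^2$, because $W_\nu\le W_{2\nu}$. Four iterations restore the invariant, since $3(3/4)^4<1$.

Stop at the first $\nu\le\mu/128$. Then $ET(u)\le EW_\nu(u)\le\mu R^2/64$. As $1/\gamma_0\le4n^3\mu$, there are $O(\log n)$ stages. By Corollary~\ref{cor:cost} each costs $O(n+\sqrt{n\delta/\nu})$, and the square roots form a geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\delta\le n^2\mu$, apply Lemma~\ref{lem:start} and then $O(\log(1/\epsilon))$ iterations \eqref{eq:main} with step size at least $1/\mu$. Theorem~\ref{thm:lyap}, Corollary~\ref{cor:cost} and $T(x)\ge\mu\|x-x^*\|^2$ give the result.

Suppose now that $\nu=\delta/n^2>\mu$. We run an accelerated proximal point method with parameter $\nu$.

\emph{One subproblem.} For a center $x$, let $\hat u$ minimize $h=f+\frac\nu2\|\cdot-x\|^2$, and put $R=\|x-\hat u\|$. The function $h$ satisfies \eqref{eq:poly} with $\nu$ in place of $\mu$, so Lemma~\ref{lem:start} applies to it at cost $O(n^{3/2})$. Apply the lemma repeatedly, starting at $x$, to obtain $u^{(1)},u^{(2)},\dots$. Since $\ip{\nabla h(u)}{u-\hat u}$ bounds both $h(u)-h(\hat u)$ and $\nu\|u-\hat u\|^2$,
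\[
Eh(u^{(1)})\le h(\hat u)+\frac\nu{64}R^2,\qquad E\|u^{(t)}-\hat u\|^2\le64^{-t}R^2.
\]
Draw $J\ge1$ with $\Pr(J=t)=2^{-t}$, and set $\tilde u=u^{(1)}+2^J(u^{(J+1)}-u^{(J)})$. This takes three applications of the lemma on average. By telescoping, $E\tilde u=\hat u$. Moreover
\[
\big(E\|\tilde u-\hat u\|^2\big)^{1/2}\le\frac R8+\Big(\sum_{t\ge1}2^t\cdot4\cdot64^{-t}\Big)^{1/2}R\le\frac R2,
\]
so $E\|x-\tilde u\|^2\le\frac54R^2$.

\emph{The outer loop.} Let $y_0=z_0=x^0$ and $\theta_k=2/(k+1)$. At step $k\ge1$, solve the subproblem with center $x=(1-\theta_k)y_{k-1}+\theta_kz_{k-1}$, and set
\[
y_k=u^{(1)},\qquad z_k=z_{k-1}-\frac{x-\tilde u}{2\theta_k}.
\]
Condition on the earlier steps. Since $\nabla f(\hat u)=\nu(x-\hat u)$, convexity gives
\[
f(\hat u)\le(1-\theta_k)f(y_{k-1})+\theta_kf(x^*)+\nu\theta_k\ip{x-\hat u}{z_{k-1}-x^*}-\nu R^2.
\]
We also have $Ef(y_k)\le Eh(y_k)\le f(\hat u)+(\frac12+\frac1{64})\nu R^2$ and
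\[
\theta_k\ip{x-\hat u}{z_{k-1}-x^*}\le\theta_k^2\big(\|z_{k-1}-x^*\|^2-E\|z_k-x^*\|^2\big)+\frac5{16}R^2.
\]
As $\frac12+\frac1{64}+\frac5{16}<1$, these combine to
\begin{multline*}
E\big[f(y_k)-f(x^*)+\nu\theta_k^2\|z_k-x^*\|^2\big]\\
\le(1-\theta_k)\big(f(y_{k-1})-f(x^*)\big)+\nu\theta_k^2\|z_{k-1}-x^*\|^2.
\end{multline*}
Divide by $\theta_k^2$ and telescope, using $\theta_1=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. This gives
\[
Ef(y_k)-f(x^*)\le\frac{4\nu}{k^2}\|x^0-x^*\|^2.
\]
For $k=\lceil4\sqrt{\nu/\mu}\rceil$, strong convexity yields $E\|y_k-x^*\|^2\le\frac12\|x^0-x^*\|^2$. The cost is $O(n^{3/2}\sqrt{\nu/\mu})=O(\sqrt{n\delta/\mu})$. Running this loop $\lceil\log_2(1/\epsilon)\rceil$ times, each from the previous output, finishes the proof.
\end{proof}

\end{document}
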